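# Best-Case Steady States of Evolution Strategies With Small Mutations on a Robust Optimization Problem With Noise-Induced Multimodality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Evolution strategies (ESs) with finite populations, isotropic Gaussian mutations, and nonnegative, nonincreasing recombination weights are analyzed for small mutation strengths $\sigma$. For smooth fitness functions with one Gaussian noise parameter, subject to nondegeneracy and growth conditions, the progress rate is calculated up to $\mathcal O(\sigma^2)$. It contains a term of order $\sigma^2\ln(1/\sigma)$ produced by the critical points of the fitness with respect to the noise. This result is applied to the function $f_2$ with noise-induced multimodality, evaluated without resampling. If the best offspring has more weight than the second best, the stationary distribution concentrates, as $\sigma\to0$, on the maximizers of the best-case fitness. This holds for every noise strength, and the limit law of the fluctuations is explicit. If the two weights are equal, the distribution does not concentrate. For the default weights of the CMA-ES and $\lambda\ge10$ offspring, every compact set disjoint from the best-case maximizers has stationary probability $\mathcal O(1/\lambda+\sqrt\sigma)$. Averaging two evaluations per offspring removes the logarithmic term.**

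***Index Terms*—Evolution strategies (ESs), functions with noise-induced multimodality (FNIM), progress rate analysis, robust optimization, stationary distribution, weighted recombination.**

## I. Introduction

A design is robust if it performs well under perturbations that the designer cannot control. If $f(\mathbf y,\delta)$ is the quality of design $\mathbf y\in\mathbb R^N$ under the perturbation $\delta$, the usual goal is a maximizer $\hat{\mathbf y}$ of $\mathrm E[f(\mathbf y,\delta)]$. Evolution strategies (ESs) are often applied to this task with one evaluation per candidate, in the hope that the population averages the noise.

Functions with noise-induced multimodality (FNIM) [2] test this hope. The member of that class studied here is

$$f_2(\mathbf y,\delta):=-\frac{(y_{N-1}+\delta)^2+u^2}{y_N^2+b}-y_N^2,\qquad u^2:=\sum_{i=1}^{N-2}y_i^2 \tag{1}$$

where $N\ge2$, $b>0$, and $\delta\sim\mathcal N(0,\varepsilon^2)$ with $\varepsilon>0$. For $\varepsilon\le b$, the robust maximizer is the noise-free maximizer $\mathbf 0$. For $\varepsilon>b$, it splits into the two points

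$$\hat{\mathbf y}=\big(0,\ldots,0,\pm\sqrt{\varepsilon-b}\,\big)^T. \tag{2}$$

Beyer and Sendhoff [1] analyzed the $(\mu/\mu_I,\lambda)$-ES on $f_2$. They first let $\lambda\to\infty$ at a fixed truncation ratio $\vartheta=\mu/\lambda$ and then expanded for small mutation strengths $\sigma$. For $u,\sigma\to0$, their nontrivial steady states are

$$y_N^{ss}=\pm\sqrt{\varepsilon\,\Phi^{-1}\!\left(\tfrac{1+\vartheta}{2}\right)-b} \tag{3}$$

where $\Phi$ is the standard normal cumulative distribution function (cdf). Thus the ES reproduces the bifurcation, and it does so exactly for $\vartheta\approx0.6827$. They attribute much of the error seen in real runs to the nonvanishing $\sigma$ of self-adaptation and ask for strategies that overcome it.

This raises a question that the infinite population theory cannot answer. *Where does an ES with a finite population settle if $\sigma$ really is made small?* We consider the iteration

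$$\tilde{\mathbf y}_l=\mathbf y+\sigma\mathbf z_l,\qquad \mathbf y'=\mathbf y+\sigma\langle\mathbf z\rangle,\qquad \langle\mathbf z\rangle:=\sum_{m=1}^{\lambda}w_m\mathbf z_{m;\lambda}. \tag{4}$$

The $\mathbf z_1,\ldots,\mathbf z_\lambda$ are independent standard normal vectors. Each offspring is ranked by the average of $\kappa$ independent evaluations, and $\mathbf z_{m;\lambda}$ belongs to the $m$th best. Unless stated otherwise, $\kappa=1$. The weights satisfy

$$w_1\ge\cdots\ge w_\lambda\ge0,\qquad w_1>w_\lambda,\qquad \textstyle\sum_m w_m=1 \tag{5}$$

and $\mu_{\rm eff}:=1/\sum_m w_m^2$.

The answer depends on whether $w_1>w_2$. This inequality holds for the $(1,\lambda)$-ES and for the default weights of the covariance matrix adaptation ES (CMA-ES) [4]. It fails for the $(\mu/\mu_I,\lambda)$-ES with $\mu\ge2$. When it holds, the stationary distribution concentrates, as $\sigma\to0$, on the maximizers of the *best-case fitness*

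$$c(\mathbf y):=\max_t f_2(\mathbf y,t)=-\frac{u^2}{y_N^2+b}-y_N^2. \tag{6}$$

These form the line $\mathcal L:=\{\mathbf y: u=0,\ y_N=0\}$ through the noise-free maximizer. The bifurcation (2) is therefore lost, however strong the noise is. For $\varepsilon>b$, every point of $\mathcal L$ misses the optimal expected fitness $b-2\varepsilon$ by at least $(\varepsilon-b)^2/b$.

The reason can be described informally. A small mutation affects the ranking only if two offspring are nearly tied. Since $f_2$ is flat in $\delta$ at the most favorable perturbation, most near ties occur between two offspring that have both been lucky. These two hold ranks one and two, and their comparison reflects only the best case.

It is known that ranking noisy values can lead away from the optimizer of the expectation. This was observed on $f_2$ in [3], and Uchida *et al.* [5] proved a mismatch of rank-based utilities under multiplicative noise. Non-Gaussian noise was considered in [6] for pairwise comparisons of averages and in [7] for progress on the sphere. For the elitist $(1+1)$-ES under multiplicative noise, Jebalia *et al.* [8] showed that the extreme value of the noise decides convergence. There, a lucky value is stored, whereas (4) stores no fitness values. For additive Gaussian noise, steady-state theory predicts that a fixed population leaves a residual error however small $\sigma$ is [9]. To our knowledge, neither the logarithmic progress law nor the resulting concentration of a fixed population has been reported.

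Several ingredients are borrowed. The representation of rank weights in Section II-A follows [10], [11]. The integral of the squared noise density, whose divergence causes the effect, is classical in the efficiency of rank tests [12]. Density singularities at critical values are known from physics [13], and their high information content is known from statistics [14]. The Markov chain and stochastic approximation arguments use standard tools [15]–[17].

Section II derives the progress rate for general functions of one noise parameter. Section III determines the steady state of the stochastic process (4) on $f_2$, with finite $N$ and $\lambda$. The proofs are given in the appendices.

## II. Finite Population Progress Rate Theory

### A. General Considerations

With the sign convention of [1], the progress rate vector is

$$\boldsymbol\varphi(\mathbf y,\sigma):=\mathbf y-\mathrm E[\mathbf y'|\mathbf y]=-\sigma\,\mathrm E[\langle\mathbf z\rangle]. \tag{7}$$

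The weights enter through the polynomial

$$W(v):=\lambda\sum_{m=1}^{\lambda}w_m\binom{\lambda-1}{m-1}(1-v)^{m-1}v^{\lambda-m} \tag{8}$$

and its derivative

$$B(v):=\lambda(\lambda-1)\sum_{m=1}^{\lambda-1}(w_m-w_{m+1})\binom{\lambda-2}{m-1}(1-v)^{m-1}v^{\lambda-1-m}. \tag{9}$$

By (5), $B>0$ on $(0,1)$, while $B(1)=\lambda(\lambda-1)(w_1-w_2)$.

Let $\tilde f$ be the average of $\kappa$ evaluations at $\mathbf y$, with cdf $P(q|\mathbf y)$ and density $p(q|\mathbf y)$. Define

$$\mathbf j(q|\mathbf y):=p(q|\mathbf y)\,\mathrm E\big[\nabla_{\mathbf y}\tilde f\,\big|\,\tilde f=q\big].$$

A bar denotes the average over an offspring $\tilde{\mathbf y}=\mathbf y+\sigma\mathbf z$, as in $\bar p(q):=\mathrm E[p(q|\tilde{\mathbf y})]$. The observed fitness $X$ of this offspring has cdf $\bar P$. Put $H(q):=W(\bar P(q))$ and $\omega:=\sqrt{\lambda/\mu_{\rm eff}}$. The following lemma is proved in Appendix A.

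*Lemma 1 (Integral Representation):* Let $f$ be smooth with polynomially bounded $\nabla_{\mathbf y}f$, and let $\tilde f$ have a density for every $\mathbf y$. Then, for every integrable $\psi(\mathbf z)$,

$$\mathrm E\Big[\sum_m w_m\psi(\mathbf z_{m;\lambda})\Big]=\mathrm E[\psi(\mathbf z)H(X)],\qquad \mathrm E[H(X)^2]\le\omega^2. \tag{10}$$

Furthermore,

$$\boldsymbol\varphi=-\sigma^2\int_{-\infty}^{\infty}B(\bar P(q))\,\bar p(q)\,\bar{\mathbf j}(q)\,\mathrm dq. \tag{11}$$

### B. The Logarithmic Term

One would like to drop the bars in (11) for small $\sigma$. However, $p$ and $\mathbf j$ generally have inverse square root singularities at the critical values of $f(\mathbf y,\cdot)$, so their product is not integrable.

Let $\rho$ be the density of $\delta\sim\mathcal N(0,\varepsilon^2)$. Let $f(\mathbf y,t)$ be a $C^\infty$ function, and let $\Omega\subseteq\mathbb R^N$ be an open set with the following properties.

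- **(F1)** For each $\mathbf y\in\Omega$, all zeros of $\partial_tf(\mathbf y,\cdot)$ are simple, and $f(\mathbf y,\cdot)$ takes pairwise different values at them.
- **(F2)** On each compact subset of $\Omega$ there is a $C$ such that $|\partial_tf|\ge1/C$ for $|t|\ge C$, and $\|\nabla_{\mathbf y}f\|\le C(1+|t|)^C$ for all $t$.

There are then finitely many zeros $t_k(\mathbf y)$, and locally they are smooth in $\mathbf y$. Denote the critical values by $c_k(\mathbf y):=f(\mathbf y,t_k(\mathbf y))$ and their levels by $v_k:=\Pr[f(\mathbf y,\delta)\le c_k(\mathbf y)]$. The proof of the next theorem is given in Appendix B.

*Theorem 1 (Logarithmic Progress Law):* Assume (F1), (F2), and $\kappa=1$, and fix the weights. As $\sigma\to0$,

$$\boldsymbol\varphi=-\sigma^2\ln\frac1\sigma\;\sum_k\frac{2B(v_k)\,\rho(t_k)^2}{|\partial_t^2f(\mathbf y,t_k)|}\,\nabla c_k(\mathbf y)+\mathcal O(\sigma^2) \tag{12}$$

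uniformly on compact subsets of $\Omega$.

To leading order, the ES thus moves along a nonnegative combination of the gradients of the critical values. This direction need not be related to the expected fitness.

To see this, take any two smooth functions $F_0(\mathbf y)$ and $F_1(\mathbf y)$ and a bounded $\Omega$. Choose a smooth $\psi$ supported in $(-1/2,1/2)$ with $\mathrm E[\psi(\delta)]=1$, and set

$$f(\mathbf y,t):=A(t^3-3t)+F_1(\mathbf y)+\big(F_0(\mathbf y)-F_1(\mathbf y)\big)\psi(t).$$

The expected fitness is $F_0$. For large $A$, the only critical points are $t=\pm1$, with values $F_1\mp2A$ and levels in $(0,1)$. Hence, for *all* weights (5), the leading term of the expected step is a positive multiple of $\nabla F_1$. For the $(\mu/\mu_I,\lambda)$-ES, $B(v)$ is exponentially small in $\lambda$ unless $v=1-\vartheta$. This is why the term is not seen when $\lambda\to\infty$ is taken first.

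The function $f_2$ satisfies (F1) and (F2) on $\mathbb R^N$. Its only critical point is $t_1=-y_{N-1}$, with value (6) and level $v_1=1$. Put $a:=y_N^2+b$, $\ell:=\ln(1/\sigma)$, and

$$\beta(y_{N-1}):=\frac{\lambda(\lambda-1)(w_1-w_2)}{\pi\varepsilon^2}\exp\left(-\frac{y_{N-1}^2}{\varepsilon^2}\right). \tag{13}$$

Then (12) becomes

$$\begin{aligned}\varphi_i&=\sigma^2\ell\,\beta\,y_i+\mathcal O(\sigma^2),\qquad i\le N-2\\ \varphi_{N-1}&=\mathcal O(\sigma^2)\\ \varphi_N&=\sigma^2\ell\,\beta\,(a-u^2/a)\,y_N+\mathcal O(\sigma^2).\end{aligned} \tag{14}$$

The noise strength affects the size of the leading term but not its direction.

### C. Resampling and the Zeros of the Progress Rate

In the remaining cases the bars in (11) may be dropped (for the proof, see Appendix C).

*Theorem 2 (Regular Cases):* Assume (F1) and (F2), fix the weights, and let $\mathbf y\in\Omega$. Suppose that $\kappa\ge2$, or that $\kappa=1$ and $B(v_k)=0$ for all $k$. Then

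$$\lim_{\sigma\to0}\frac{\boldsymbol\varphi}{\sigma^2}=-\int B(P(q|\mathbf y))\,p(q|\mathbf y)\,\mathbf j(q|\mathbf y)\,\mathrm dq \tag{15}$$

and the integral converges absolutely.

On $f_2$, this covers $\kappa\ge2$ as well as $w_1=w_2$. At $\mathbf y=(0,\ldots,0,y_N)^T$, we have $\tilde f=-y_N^2-\varepsilon^2T/a$ with $T\sim\chi^2_\kappa/\kappa$. The derivative of $\tilde f$ with respect to $y_N$ is $2y_N(\varepsilon^2T/a^2-1)$. If $F$ denotes the cdf of $T$, (15) yields

$$\lim_{\sigma\to0}\frac{\varphi_N}{\sigma^2}=\frac{2y_N}{\varepsilon^2a}\big(a^2I_0-\varepsilon^2I_1\big),\qquad I_i:=\int_0^\infty t^iB(1-F(t))F'(t)^2\,\mathrm dt. \tag{16}$$

The nontrivial zeros are $\pm\sqrt{\varepsilon s_\kappa-b}$, where $s_\kappa:=\sqrt{I_1/I_0}$, provided that $\varepsilon s_\kappa>b$. This is the finite population counterpart of (3).

For the $(\mu/\mu_I,\lambda)$-ES, substituting $x=F(t)$ turns $I_i$ into a constant multiple of a $\mathrm{Beta}(\mu,\lambda-\mu)$ average. The averaged function is continuous on $(0,1)$ and of order $\mathcal O(1/x)$. Therefore $s_\kappa^2\to F^{-1}(\vartheta)$ as $\lambda\to\infty$, which recovers (3) for $\kappa=1$.

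For $\kappa=2$, the integrand of $I_0$ is proportional to the density of the $\mu$th smallest of $\lambda$ standard exponential variates. Hence

$$s_2^2=\frac1{\lambda-\mu+1}+\cdots+\frac1\lambda. \tag{17}$$

In the excluded case $\kappa=1$, $w_1>w_2$, the integral $I_0$ diverges, which formally gives $s_1=0$. A single additional evaluation makes $s_\kappa$ positive and so restores a bifurcation.

## III. Steady State Behavior

Throughout this section, $f=f_2$ and $\kappa=1$. The parameters $N\ge2$, $b>0$, and $\varepsilon>0$ are arbitrary but fixed.

### A. A Global Drift Inequality

Zeros of the progress rate do not determine the distribution of a finite population ES, because the parent fluctuates. We also need an estimate that holds on the whole search space. Define

$$V(\mathbf y):=2\sum_{i=1}^{N-1}y_i^2+y_N^2,\qquad J(\mathbf y,\sigma):=\int|q|\,B(\bar P(q))\,\bar p(q)^2\,\mathrm dq \tag{18}$$

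and $G(\mathbf y,\sigma):=4N\omega+\nabla V\cdot\boldsymbol\varphi/\sigma^2$. The next two lemmas are proved in Appendix D.

*Lemma 2 (Drift Inequality):* For all $\mathbf y$, all $\sigma>0$, and all weights (5),

$$G\ge4J\ge0,\qquad \mathrm E[V(\mathbf y')|\mathbf y]\le V(\mathbf y)+\sigma^2(7N\omega-G). \tag{19}$$

*Lemma 3 (Lower Bounds on $J$):* The following statements hold with constants $R$, $\sigma_0$, and $C$ that depend neither on $\lambda$ nor on the weights.

1) Let $B_*:=\min_{[7/8,15/16]}B$. For every $M$ there are $R$ and $\sigma_0>0$ such that $J\ge MB_*$ whenever $\|\mathbf y\|\ge R$ and $\sigma\le\sigma_0$.
2) For every compact $\mathcal K$ disjoint from $\mathcal L$ there are $C$ and $\sigma_0>0$ such that, for $\mathbf y\in\mathcal K$ and $\sigma\le\sigma_0$,

$$J\ge\frac1C\min_{0\le t\le C\sqrt\sigma}B(1-t). \tag{20}$$

### B. Constant Mutation Strength

For constant $\sigma$, the parent is a Markov chain. The main result describes its stationary distribution. This theorem and the two that follow are proved in Appendix E.

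*Theorem 3 (Steady State Distribution):* Fix $\lambda$ and weights (5). For every sufficiently small $\sigma$, the chain has a unique stationary distribution $\pi_\sigma$ and converges to it in total variation from every starting point. The distributions $\pi_\sigma$ are tight as $\sigma\to0$, and the following alternative holds.

1) If $w_1>w_2$ and $\mathbf y\sim\pi_\sigma$, then $u\to0$ and $y_N\to0$ in probability as $\sigma\to0$. More precisely, in distribution,

$$\sqrt{2\mu_{\rm eff}\,\beta(y_{N-1})\ln\frac1\sigma}\;\big(y_1,\ldots,y_{N-2},\sqrt b\,y_N\big)^T\longrightarrow\mathcal N(\mathbf 0,\mathbf I_{N-1}). \tag{21}$$

2) If $w_1=w_2$, then under every weak limit point of $\pi_\sigma$ as $\sigma\to0$, the distribution of $y_N$ has no atoms.

Thus, reducing $\sigma$ makes the fluctuations of $y_N$ vanish if and only if $w_1>w_2$. When they vanish, the limit is $y_N=0$, which is the wrong value whenever $\varepsilon>b$. Two offspring suffice for this to happen. The component $y_{N-1}$ is absent from the vector in (21) because the best-case fitness does not depend on it.

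### C. Large Populations With the Default Weights

The concentration in (21) is only logarithmic, and one might expect a large population to restore the behavior (3). Consider the default weights of the CMA-ES [4],

$$w_m\propto\ln\frac{\lambda+1}{2m}\quad\text{for }m\le\lfloor\lambda/2\rfloor,\qquad w_m=0\quad\text{otherwise}. \tag{22}$$

For these weights, a large population gives a power law in place of the logarithm.

*Theorem 4 (Estimate Uniform in the Population Size):* Use (22) in the isotropic ES (4). There is a $\sigma_0>0$ such that a unique stationary distribution $\pi_{\sigma,\lambda}$ exists for all $\sigma\le\sigma_0$ and $\lambda\ge10$. For every compact $\mathcal K$ disjoint from $\mathcal L$ there is a $C$, independent of $\sigma$ and $\lambda$, such that

$$\pi_{\sigma,\lambda}(\mathcal K)\le C\left(\frac1\lambda+\sqrt\sigma\right). \tag{23}$$

Moreover, $u\to0$ and $y_N\to0$ in probability whenever $\lambda\to\infty$ and $\sigma\to0$, at any relative speed.

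For $\varepsilon>b$, the set $\mathcal K$ may be a closed neighborhood of both robust maximizers (2). With these weights, the bifurcation is therefore lost even in the order of limits used in [1].

### D. Mutation Strength Control

Finally, let $\sigma_g\in(0,1]$ vary with the generation $g$. It may depend on the past in any way, provided that it is fixed before the offspring of generation $g$ are drawn. This includes schedules and rules based on search paths, but not mutative self-adaptation. By (14), the natural time increment is $\gamma_g:=\sigma_g^2\ln(1/\sigma_g)$.

*Theorem 5 (Vanishing Mutation Strengths):* Fix weights (5) with $w_1>w_2$ and a starting point. On the event that $\sigma_g\to0$ and $\sum_g\gamma_g=\infty$, the following statements hold almost surely.

1) For every compact $\mathcal K$ disjoint from $\mathcal L$,

$$\lim_{n\to\infty}\frac{\sum_{g<n}\gamma_g\,\mathbf 1\{\mathbf y^{(g)}\in\mathcal K\}}{\sum_{g<n}\gamma_g}=0. \tag{24}$$

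2) If also $\sum_g\sigma_g^2<\infty$, then $\mathbf y^{(g)}$ converges to a point of $\mathcal L$.

The schedule $\sigma_g^2=1/((g+3)\ln^2(g+3))$ satisfies all of these conditions. With it, the $(1,2)$-ES converges almost surely to $\mathcal L$, even when started at a robust maximizer.

## IV. Conclusion

With a single noise parameter, rank-based selection at small mutation strengths responds mainly to those perturbations at which the fitness is stationary, provided that the weights discriminate at the corresponding ranks. On $f_2$, the only such perturbation is the best case. Without resampling, any advantage of the first weight over the second then drives the steady state to the best-case maximizers as $\sigma\to0$.

This qualifies two practical suggestions of [1]. Making $\sigma$ vanish removes one source of error for intermediate recombination, but for $w_1>w_2$ it leads to a design that ignores the noise. Also, a small resampling size can matter a great deal, since passing from $\kappa=1$ to $\kappa=2$ changes the order of the progress rate.

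The results are asymptotic in $\sigma$, and no simulations have been presented. The following questions remain open.

1) The constants in (12) and (23) have not been evaluated. They determine how small $\sigma$ must be before the effect dominates a given run.
2) Covariance matrix adaptation and mutative self-adaptation are not covered.
3) A second, weak noise source should smooth the singularity. We expect $\ln(1/\sigma)$ to saturate at a level set by that source, but this has not been proved.
4) The limit law of $y_{N-1}$ in Theorem 3, and the whole limit law for $w_1=w_2$, remain to be determined.

## Appendix A: Integral Representation (Lemma 1)

*Proof:* Given one offspring's mutation and its fitness $X$, the number of better offspring is binomial with parameters $\lambda-1$ and $1-\bar P(X)$. Its expected weight is therefore $H(X)/\lambda$. Summing over the offspring gives the identity in (10).

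The variate $\bar P(X)$ is uniform on $[0,1]$, and each binomial probability in (8) has integral $1/\lambda$. Jensen's inequality thus gives $\int_0^1W^2\le\lambda\sum_mw_m^2=\omega^2$.

Since $\mathrm E[\mathbf z]=\mathbf 0$, Fubini's theorem yields

$$\mathrm E[\mathbf z\,h(X)]=\int h'(q)\,\mathrm E[\mathbf z\,\mathbf 1\{X>q\}]\,\mathrm dq \tag{25}$$

for every absolutely continuous $h$ with integrable derivative. If $h'$ is continuous with compact support, Gaussian integration by parts (Stein's identity) shows that the left side equals $\sigma\int h'\,\bar{\mathbf j}\,\mathrm dq$. Hence $\mathrm E[\mathbf z\mathbf 1\{X>q\}]=\sigma\bar{\mathbf j}(q)$ almost everywhere. Taking $h=H$ in (25), with $H'=B(\bar P)\bar p$, proves (11). ∎

## Appendix B: Logarithmic Progress Law (Theorem 1)

*Proof:* It suffices to prove (12) uniformly near a given point of $\Omega$. Let $\sigma\le1$. The letter $C$ denotes varying constants.

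*1) Localization.* Choose a small closed ball $U\subset\Omega$ around the point. By (F1), (F2), and the implicit function theorem, we may assume that the critical points on $U$ are given by smooth functions $t_1,\ldots,t_n$, and that the sets $c_k(U)$ are pairwise disjoint.

Let $\chi:\mathbb R^N\to U$ be smooth, with bounded derivatives, and equal to the identity near the center. Replace $f(\mathbf y,t)$ by $f(\chi(\mathbf y),t)$. Put $Z:=(\sum_l\|\mathbf z_l\|^2)^{1/2}$, so that $\|\langle\mathbf z\rangle\|\le Z$ however ties are broken. For parents near the center, the replacement changes the step only if $\sigma Z>1/C$. It therefore changes $\boldsymbol\varphi$ by at most

$$2\sigma\,\mathrm E[Z\,\mathbf 1\{\sigma Z>1/C\}]=\mathcal O(\sigma^3).$$

Lemma 1 applies to the new function, and all bounds below are uniform on $\mathbb R^N$.

*2) The densities.* For $\psi=1$ or $\psi=\partial f/\partial y_i$, let

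$$p_\psi(q|\mathbf y):=\sum_{t:\,f(\mathbf y,t)=q}\frac{\rho(t)\,\psi(\mathbf y,t)}{|\partial_tf(\mathbf y,t)|}. \tag{26}$$

These functions are $p$ and the components of $\mathbf j$. The sum has at most $n+1$ terms. Outside small intervals of fixed length around the $t_k$, $|\partial_tf|$ is bounded below and $\rho\psi$ is bounded, so those terms are bounded.

Near $t_k$, put $d_k:=|\partial_t^2f(\mathbf y,t_k)|$ and $x_k:=(q-c_k)\operatorname{sign}\partial_t^2f(\mathbf y,t_k)$. A solution $t=t_k+\tau$ satisfies

$$x_k=\tfrac12d_k\tau^2(1+\mathcal O(|\tau|)),\qquad|\partial_tf|=d_k|\tau|(1+\mathcal O(|\tau|)).$$

It contributes $\rho(t_k)\psi(\mathbf y,t_k)/\sqrt{2d_kx_k}+\mathcal O(1)$ to (26). There are two such solutions for small $x_k>0$ and none for $x_k<0$. Define

$$S_k(q|\mathbf y):=x_k^{-1/2}\,\mathbf 1\{0<x_k<1\},\qquad\alpha_k:=\rho(t_k)\sqrt{2/d_k}.$$

Since $\nabla c_k=\nabla_{\mathbf y}f(\mathbf y,t_k)$, we obtain

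$$p=\sum_k\alpha_kS_k+\mathcal O(1),\qquad\mathbf j=\sum_k\alpha_k\nabla c_k\,S_k+\mathcal O(1). \tag{27}$$

The $L^1$ norms of $p$, $\mathbf j$, and $S_k$ are bounded.

By (27), $P$ is Hölder continuous in $q$ with exponent $1/2$. Also, $\mathrm E|f(\mathbf y,\delta)-f(\mathbf y^*,\delta)|\le C\|\mathbf y-\mathbf y^*\|$. Markov's inequality then gives, for every $h>0$,

$$|P(q|\mathbf y)-P(q|\mathbf y^*)|\le C\sqrt h+C\|\mathbf y-\mathbf y^*\|/h.$$

Choosing $h=\|\mathbf y-\mathbf y^*\|^{2/3}$ shows that $|\bar P(q)-P(q|\mathbf y)|\le C\sigma^{1/3}$. Since $B$ and $c_k$ are Lipschitz continuous, it follows for all $q$ and $\mathbf z$ that

$$|B(\bar P(q))-B(v_k)|\le C|q-c_k(\tilde{\mathbf y})|^{1/2}+C\sigma^{1/3}(1+\|\mathbf z\|) \tag{28}$$

where $v_k$ is taken at the parent.

*3) Overlap of two singularities.* Let $\tilde{\mathbf y}=\mathbf y+\sigma\mathbf z$ and $\tilde{\mathbf y}^*=\mathbf y+\sigma\mathbf z^*$ be independent offspring. Put

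$$\Lambda_k:=\int S_k(q|\tilde{\mathbf y})\,S_k(q|\tilde{\mathbf y}^*)\,\mathrm dq.$$

With the convention $0\cdot\infty=0$, we claim that

$$\mathrm E\big[\|\nabla c_k(\tilde{\mathbf y}^*)\|^2(\Lambda_k-\ell)^2\big]\le C. \tag{29}$$

Let $d:=|c_k(\tilde{\mathbf y}^*)-c_k(\tilde{\mathbf y})|$. Direct integration gives $\Lambda_k=\ln(1/d)+2\ln(1+\sqrt{1-d})$ for $d<1$, and $\Lambda_k=0$ otherwise. Fix $\mathbf z$, and regard $\eta:=(c_k(\tilde{\mathbf y}^*)-c_k(\tilde{\mathbf y}))/\sigma$ as a function of $\mathbf z^*$. Then

$$|\Lambda_k-\ell|\le2+\big|\ln|\eta|\big|,\qquad\nabla\eta=\nabla c_k(\tilde{\mathbf y}^*),\qquad|\eta|\le C\|\mathbf z-\mathbf z^*\|$$

and both $\nabla\eta$ and the Laplacian $\Delta\eta$ are bounded.

We have $\ln^2|\eta|\le\eta^2+L(\eta)$, where $L(x):=\mathbf 1\{|x|<1\}\ln^2|x|$. The term $\eta^2$ has bounded expectation. Let $A_M$ be the antiderivative of $\min\{L,M\}$ that vanishes at zero, so that $|A_M|\le2$. Integration by parts in $\mathbf z^*$ gives

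$$\mathrm E\big[\|\nabla\eta\|^2\min\{L(\eta),M\}\big]=\mathrm E\big[A_M(\eta)(\mathbf z^*\cdot\nabla\eta-\Delta\eta)\big]\le C.$$

Letting $M\to\infty$ proves (29). No lower bound on $\|\nabla c_k\|$ has been used. By the Cauchy–Schwarz inequality, (29) also gives

$$\mathrm E\big[(1+\|\mathbf z\|)\,\|\nabla c_k(\tilde{\mathbf y}^*)\|\,\Lambda_k\big]\le C(1+\ell). \tag{30}$$

*4) Evaluation of the integral.* Write (11) as

$$-\boldsymbol\varphi/\sigma^2=\mathrm E\int B(\bar P(q))\,p(q|\tilde{\mathbf y})\,\mathbf j(q|\tilde{\mathbf y}^*)\,\mathrm dq.$$

Replacing $p$ and $\mathbf j$ by the sums in (27) costs $\mathcal O(1)$, because each error is a bounded function times a function of bounded $L^1$ norm. Products $S_iS_k$ with $i\ne k$ also contribute $\mathcal O(1)$, because their singular points are a fixed distance apart. Together with (30), these bounds justify the use of Fubini's theorem. The remaining terms are

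$$\mathrm E\Big[\alpha_k(\tilde{\mathbf y})\alpha_k(\tilde{\mathbf y}^*)\nabla c_k(\tilde{\mathbf y}^*)\int B(\bar P(q))\,S_k(q|\tilde{\mathbf y})\,S_k(q|\tilde{\mathbf y}^*)\,\mathrm dq\Big].$$

First replace $B(\bar P(q))$ by $B(v_k)$. The first term in (28) cancels the singularity of $S_k(q|\tilde{\mathbf y})$ and costs $\mathcal O(1)$. The second costs $\mathcal O(\sigma^{1/3}(1+\ell))$ by (30). Next replace $\Lambda_k$ by $\ell$, which costs $\mathcal O(1)$ by (29). Finally, replace both offspring by $\mathbf y$ in the smooth factors, which costs $\mathcal O(\sigma\ell)$.

The result is $\ell B(v_k)\alpha_k^2\nabla c_k+\mathcal O(1)$. Summing over $k$ gives (12). ∎

## Appendix C: Regular Cases (Theorem 2)

*Proof:* Localize as in Appendix B, and let $p$ and $\mathbf j$ refer to a single evaluation. Both depend continuously on $\mathbf y$ in $L^1$. Indeed, take for $\psi$ in (26) the constant one, or the positive or negative part of $\partial f/\partial y_i$. By (F2) and the implicit function theorem, $p_\psi(q|\cdot)$ is continuous at $\mathbf y$ whenever $q$ is not a critical value. Its integral $\mathrm E[\psi(\mathbf y,\delta)]$ is continuous as well, so Scheffé's lemma applies.

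By (27), $p$ and $\mathbf j$ are bounded in $L^{3/2}$. By interpolation, they are continuous in $L^{4/3}$.

For $\kappa\ge2$, the corresponding functions for the average are the convolutions $\kappa p^{*\kappa}(\kappa q)$ and $\kappa(\mathbf j*p^{*(\kappa-1)})(\kappa q)$. Young's inequality maps $L^{4/3}\times L^{4/3}$ and $L^2\times L^1$ into $L^2$. Both convolutions are therefore bounded and continuous in $\mathbf y$ with values in $L^2$. Their offspring averages converge in $L^2$ as $\sigma\to0$, and the cdf converges uniformly. Hence (11) tends to (15).

For $\kappa=1$ and $B(v_k)=0$, (27) and (28) give

$$H'(q)\le C_1+C\sigma^{1/3}\sum_k\mathrm E\big[(1+\|\mathbf z\|)S_k(q|\tilde{\mathbf y})\big].$$

The same bound at $\sigma=0$ reads $B(P)p\le C_1$. By (27) and (30), the integral of the last term against $\|\bar{\mathbf j}\|$ is $\mathcal O(\sigma^{1/3}(1+\ell))$. Thus $H'$ may be replaced by $\min\{H',C_1\}$ in (11). This bounded function tends to $B(P)p$ in measure, while $\bar{\mathbf j}\to\mathbf j$ in $L^1$. Again (15) follows. ∎

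## Appendix D: Global Estimates (Lemmas 2 and 3)

*Proof of Lemma 2:* Let $\mathbf x:=\tilde{\mathbf y}+\delta\mathbf e_{N-1}$ be the perturbed offspring, and let $f_0:=f_2(\cdot,0)$, so that $X=f_0(\mathbf x)\le0$. Put $r_x^2:=\sum_{i<N}x_i^2$ and $a_x:=x_N^2+b$. Since $x_N^2\le a_x$,

$$\nabla V(\mathbf x)\cdot\nabla f_0(\mathbf x)=-\frac{8r_x^2}{a_x}-4x_N^2+\frac{4x_N^2r_x^2}{a_x^2}\le4f_0(\mathbf x). \tag{31}$$

Write $x_i=y_i+\varsigma_in_i$, where the $n_i$ are independent standard normal variates, $\varsigma_{N-1}^2=\sigma^2+\varepsilon^2$, and $\varsigma_i=\sigma$ otherwise. Let $h'\ge0$ be continuous with compact support, and put $\Psi:=h\circ f_0$. Gaussian integration by parts gives

$$\mathrm E[\partial_i\Psi]=\mathrm E[z_i\Psi]/\sigma,\qquad\mathrm E[\varsigma_in_i\,\partial_i\Psi]=\mathrm E[(n_i^2-1)\Psi].$$

Consequently, $\mathrm E[\nabla V(\mathbf x)\cdot\nabla\Psi(\mathbf x)]=\mathrm E[Yh(X)]$, where

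$$Y:=\frac{\nabla V(\mathbf y)\cdot\mathbf z}{\sigma}+Q,\qquad Q:=4\sum_{i<N}(n_i^2-1)+2(n_N^2-1).$$

By (31), $\mathrm E[Yh(X)]\le4\,\mathrm E[Xh'(X)]$. Since $\mathrm E[Y]=0$, (25) holds with $Y$ in place of $\mathbf z$. It follows that $\mathrm E[Y\mathbf 1\{X>q\}]\le4q\bar p(q)$ almost everywhere. Integration against $H'\ge0$ yields

$$-\nabla V\cdot\boldsymbol\varphi/\sigma^2+\mathrm E[QH(X)]\le-4J.$$

As $\mathrm E[Q^2]\le32N\le16N^2$, (10) gives $|\mathrm E[QH(X)]|\le4N\omega$. This proves $G\ge4J$.

Since $V$ is a quadratic form,

$$\mathrm E[V(\mathbf y')|\mathbf y]=V(\mathbf y)-\nabla V\cdot\boldsymbol\varphi+\sigma^2\mathrm E[V(\langle\mathbf z\rangle)].$$

By convexity and (10), the last expectation is at most $\mathrm E[V(\mathbf z)H(X)]\le2\sqrt{N^2+2N}\,\omega\le3N\omega$. This proves (19). ∎

*Proof of Lemma 3:* For every compact interval $I$ of positive length, the Cauchy–Schwarz inequality gives

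$$J\ge\min_{q\in I}\big\{|q|B(\bar P(q))\big\}\,\frac{\Pr[X\in I]^2}{|I|}. \tag{32}$$

The distribution of $X$ does not involve $\lambda$ or the weights.

*Part 1.* Consider any sequence with $\|\mathbf y\|\to\infty$ and $\sigma\to0$. With $r^2:=\sum_{i<N}y_i^2$,

$$b-X=r_x^2/a_x+a_x,\qquad b-f_0(\mathbf y)=r^2/a+a\ge\max\{a,2r\}\to\infty.$$

From $|\sqrt{a_x}-\sqrt a|\le\sigma|z_N|$ and $a\ge b$, we get $a_x/a\to1$ in probability. Furthermore,

$$\Big|\sqrt{r_x^2/a+a}-\sqrt{r^2/a+a}\Big|\le|r_x-r|/\sqrt b$$

and the right side is bounded in probability. Hence $X/f_0(\mathbf y)\to1$ in probability. The $7/8$ and $15/16$ quantiles $q_1<q_2<0$ of $X$ therefore satisfy $q_1/q_2\to1$. With $I=[q_1,q_2]$, (32) gives

$$J/B_*\ge\frac{|q_2|}{256\,(q_2-q_1)}\to\infty.$$

*Part 2.* We have $X=c(\tilde{\mathbf y})-x_{N-1}^2/a_x$, and $c\le-1/C$ on $\mathcal K$. Let $I:=[c(\mathbf y)-C_1\sigma,\,c(\mathbf y)+C_1\sigma]$. If $C_1$ is large enough, then $\|\mathbf z\|\le1$ and $|x_{N-1}|\le\sqrt\sigma$ imply $X\in I$. Since $\rho$ is bounded below on compact sets, $\Pr[X\in I]\ge\sqrt\sigma/C$.

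Conversely, $X\ge\min I$ and $\sigma\|\mathbf z\|\le1$ imply $x_{N-1}^2\le C\sigma(1+\|\mathbf z\|)$. Since $\rho$ is bounded and $\Pr[\sigma\|\mathbf z\|>1]\le N\sigma^2$, we get $1-\bar P\le C\sqrt\sigma$ on $I$. Inserting both bounds into (32) proves (20). ∎

## Appendix E: Steady State (Theorems 3–5)

We use the following published results.

- **(R1)** Let a Markov chain be irreducible and aperiodic, with all compact sets small. Suppose that $\mathrm E[V(\mathbf y')|\mathbf y]\le V(\mathbf y)+A-D(\mathbf y)$, where $V,D\ge0$ are finite functions, $A$ is a constant, and $D-A$ is bounded below by a positive constant outside a compact set. Then the chain converges in total variation from every point to a unique stationary distribution $\pi$, and $\mathrm E_\pi[D]\le A$ [15, Ths. 11.3.4, 13.0.1, and 14.3.7].
- **(R2)** Let $\mathcal A$ be the generator of an Ornstein–Uhlenbeck process. A probability measure $\nu$ with $\int\mathcal A\psi\,\mathrm d\nu=0$ for all $\psi\in C_c^\infty$ is stationary for that process [16, Ch. 4, Th. 9.17].
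- **(R3)** Almost surely, a square integrable martingale converges if its predictable quadratic variation stays bounded, and is of smaller order than that variation otherwise [17, Secs. 12.13 and 12.14].

If $w_1>w_2$, then (14) and $y_N^2\le a$ give, on every compact set,

$$G=\ell\beta\big[4u^2+2y_N^2(a-u^2/a)\big]+\mathcal O(1)\ge\ell\,(u^2+y_N^2)/C-C. \tag{33}$$

### Proof of Theorem 3

*1) Existence and tightness.* Given the parent and all mutations, the probability that the offspring are ranked in the order $1,\ldots,\lambda$ is positive and continuous in these variables. On that event, $\mathbf y'=\mathbf y+\sigma\sum_lw_l\mathbf z_l$. Restrict $\mathbf z_2,\ldots,\mathbf z_\lambda$ to the unit ball and solve for $\mathbf z_1$. This shows that the transition kernel dominates a positive density that is continuous in $(\mathbf y,\mathbf y')$. The chain is thus irreducible and aperiodic, and compact sets are small.

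By Lemma 2 and part 1 of Lemma 3, (R1) applies for small $\sigma$. It gives

$$4\,\mathrm E_{\pi_\sigma}[J]\le\mathrm E_{\pi_\sigma}[G]\le7N\omega. \tag{34}$$

With $M$, $R$, and $\sigma_0$ as in Lemma 3, it follows that

$$\pi_\sigma(\|\mathbf y\|\ge R)\le\frac{7N\omega}{4MB_*}\qquad\text{for }\sigma\le\sigma_0. \tag{35}$$

This proves tightness.

*2) Second moments of the step.* Let $\mathbf y\to\mathbf y_0$ and $\sigma\to0$. Almost surely, the ranking eventually agrees with that of the distinct numbers $f_2(\mathbf y_0,\delta_l)$, which are independent of the mutations. Dominated convergence therefore gives

$$\mathrm E[\langle\mathbf z\rangle\langle\mathbf z\rangle^T]\to\mathbf I/\mu_{\rm eff} \tag{36}$$

uniformly on compact sets.

*3) The case $w_1>w_2$.* Put $\boldsymbol\xi:=\sqrt\ell\,(y_1,\ldots,y_{N-2},y_N)^T$. Since $G\ge0$ everywhere, (33) and (34) bound $\mathrm E_{\pi_\sigma}[\|\boldsymbol\xi\|^2\mathbf 1\{\|\mathbf y\|\le R\}]$ for each $R$, uniformly in small $\sigma$. Together with (35), this shows that $(\boldsymbol\xi,y_{N-1})$ is tight. In particular, $u\to0$ and $y_N\to0$ in probability.

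Let $\nu$ be a limit point of the law of $(\boldsymbol\xi,y_{N-1})$, and let $\psi(\boldsymbol\xi,y_{N-1})$ be smooth with compact support. Expand its one-step change to second order. The expected remainder is $\mathcal O(\sigma^3\ell^{3/2})$, uniformly on the whole space. The other terms vanish outside the support of $\psi$, and on that support $\mathbf y$ stays in a fixed compact set. By (14) and (36), the expected change is uniformly $\sigma^2\ell\,(\mathcal A\psi+o(1))$, where

$$\mathcal A\psi:=\frac{\Delta_{\boldsymbol\xi}\psi}{2\mu_{\rm eff}}-\beta(y_{N-1})\,(\mathbf D\boldsymbol\xi)\cdot\nabla_{\boldsymbol\xi}\psi,\qquad\mathbf D:=\operatorname{diag}(1,\ldots,1,b).$$

Stationarity implies $\int\mathcal A\psi\,\mathrm d\nu=0$.

Now take $\psi=\psi_1(\boldsymbol\xi)\psi_2(y_{N-1})$, with $\psi_2$ arbitrary and $\psi_1$ in a countable family that is $C^2$-dense among the test functions on each ball. For almost every $y_{N-1}$, the conditional law of $\boldsymbol\xi$ then satisfies the hypothesis of (R2). It is therefore the centered normal distribution with covariance $(2\mu_{\rm eff}\beta(y_{N-1})\mathbf D)^{-1}$. Hence $\sqrt{2\mu_{\rm eff}\beta}\,\mathbf D^{1/2}\boldsymbol\xi$ is standard normal under every limit point $\nu$. This proves (21).

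*4) The case $w_1=w_2$.* Here $\beta=0$, so $\boldsymbol\varphi/\sigma^2$ is bounded on compact sets by (14). Fix a number $\eta$ and a smooth $\zeta\ge0$ with compact support. For $0<h\le1$, let

$$\psi(\mathbf y):=\zeta(\mathbf y)\,\theta_h(y_N-\eta),\qquad\theta_h(x):=\sqrt{h^2+x^2}.$$

Uniformly in $h$, the gradient $\nabla\psi$ is bounded and $\Delta\psi=\zeta\theta_h''+\mathcal O(1)$. For fixed $h$, stationarity, Taylor expansion, and (36) give

$$\mathrm E_{\pi_\sigma}[\Delta\psi]=2\mu_{\rm eff}\,\mathrm E_{\pi_\sigma}[\nabla\psi\cdot\boldsymbol\varphi/\sigma^2]+o(1).$$

Every limit point $\nu$ of $\pi_\sigma$ thus satisfies $\mathrm E_\nu[\zeta\theta_h'']\le C$, with $C$ independent of $h$. Since $\theta_h''\ge0$ and $\theta_h''(0)=1/h$, we get $\mathrm E_\nu[\zeta\mathbf 1\{y_N=\eta\}]\le Ch$. Letting $h\to0$ excludes an atom at $\eta$. ∎

### Proof of Theorem 4

Let $Z_\lambda:=\sum_{m\le\lambda/2}\ln((\lambda+1)/(2m))$. Each term with $m\le\lambda/4$ is at least $\ln2$. Together with comparison against integrals over $(0,(\lambda+1)/2)$, this gives

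$$\lfloor\lambda/4\rfloor\ln2\le Z_\lambda\le\frac{\lambda+1}2,\qquad\sum_{m\le\lambda/2}\ln^2\frac{\lambda+1}{2m}\le\lambda+1.$$

Hence $\omega$ is bounded uniformly in $\lambda\ge10$.

By (9), $B(1-t)=\lambda(\lambda-1)\mathrm E[w_{K+1}-w_{K+2}]$, where $K$ is binomial with parameters $\lambda-2$ and $t$. Let $t\le1/8$. By Markov's inequality, $K\le2\lambda t$ with probability at least $1/2$. On this event, $K+2\le\lambda/4+2\le\lfloor\lambda/2\rfloor$, and so

$$w_{K+1}-w_{K+2}\ge\frac1{(K+2)Z_\lambda}\ge\frac1{(1+\lambda t)(\lambda+1)}.$$

It follows that

$$B(1-t)\ge\frac1{3(1/\lambda+t)}\qquad\text{for }0\le t\le1/8. \tag{37}$$

In particular, $B_*\ge1$. The existence argument above, and the bounds (34) and (35), are therefore uniform in $\lambda$.

For small $\sigma$, (20) and (37) give $J\ge1/(C(1/\lambda+\sqrt\sigma))$ on $\mathcal K$, and (34) yields (23). The remaining values $\sigma\le\sigma_0$ are covered by enlarging $C$. The last assertion follows from (23) and (35). ∎

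### Proof of Theorem 5

Write $V_g$ and $G_g$ for the values in generation $g$, and put $S_n:=\sum_{g<n}\sigma_g^2$. By (19) and the concavity of the logarithm,

$$\ln(1+V_n)+\sum_{g<n}\frac{\sigma_g^2G_g}{1+V_g}\le\ln(1+V_0)+7N\omega S_n+M_n \tag{38}$$

where $M_n$ is the martingale part of $\ln(1+V_n)$. The function $\ln(1+V)$ is Lipschitz continuous, so the predictable quadratic variation of $M_n$ is at most $CS_n$. By (R3), the right side of (38) is almost surely $\mathcal O(1+S_n)$. All terms on the left are nonnegative.

By (33), for large $g$ the summand is at least $\gamma_g/C$ whenever $\mathbf y^{(g)}\in\mathcal K$. The assumptions $\sigma_g\to0$ and $\sum_g\gamma_g=\infty$ imply $1+S_n=o(\sum_{g<n}\gamma_g)$. This proves (24).

If $S_n$ is bounded, (38) shows that the path is bounded. By (R3), the martingale part of $\mathbf y^{(g)}$ converges. The errors in (14) are summable along the path, so $y_{N-1}^{(g)}$ converges. Every other component obeys a recursion

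$$x_{g+1}=(1-\theta_g)x_g+e_g \tag{39}$$

in which $\sum_ge_g$ converges.

Such a recursion tends to zero if eventually $\theta_g\in[0,1]$ and $\sum_g\theta_g=\infty$. Indeed, put $\tau_g:=\sum_{k\ge g}e_k$, which tends to zero. Then $\bar x_g:=x_g+\tau_g$ satisfies $\bar x_{g+1}=(1-\theta_g)\bar x_g+\theta_g\tau_g$, so that $\limsup|\bar x_g|\le\limsup|\tau_g|=0$.

For $i\le N-2$, (39) holds with $\theta_g=\gamma_g\beta$, and $\beta$ stays between two positive constants along the path. Hence $u\to0$. For $i=N$, we have $\theta_g=\gamma_g\beta(a-u^2/a)$, and the last factor is bounded and eventually at least $b/2$. Hence $y_N\to0$. ∎

## References

[1] H.-G. Beyer and B. Sendhoff, "Toward a steady-state analysis of an evolution strategy on a robust optimization problem with noise-induced multimodality," *IEEE Trans. Evol. Comput.*, vol. 21, no. 4, 2017, doi: 10.1109/TEVC.2017.2668068.

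[2] H.-G. Beyer and B. Sendhoff, "Functions with noise-induced multimodality: A test for evolutionary robust optimization–properties and performance analysis," *IEEE Trans. Evol. Comput.*, vol. 10, no. 5, pp. 507–526, 2006.

[3] H.-G. Beyer and B. Sendhoff, "Evolutionary algorithms in the presence of noise: To sample or not to sample," in *Proc. IEEE Symp. Found. Comput. Intell.*, 2007, pp. 17–24.

[4] N. Hansen, "The CMA evolution strategy: A tutorial," arXiv:1604.00772, 2016.

[5] K. Uchida, K. Nishihara, and S. Shirakawa, "CMA-ES with adaptive reevaluation for multiplicative noise," in *Proc. GECCO*, 2024, arXiv:2405.11471.

[6] D. Morinaga and Y. Akimoto, "Theoretical analysis of explicit averaging and novel sign averaging in comparison-based search," arXiv:2401.14014, 2024.

[7] D. V. Arnold and H.-G. Beyer, "A general noise model and its effects on evolution strategy performance," *IEEE Trans. Evol. Comput.*, vol. 10, no. 4, pp. 380–391, 2006.

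[8] M. Jebalia, A. Auger, and N. Hansen, "Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments," *Algorithmica*, vol. 59, no. 3, pp. 425–460, 2011.

[9] H.-G. Beyer and D. V. Arnold, "The steady state behavior of $(\mu/\mu_I,\lambda)$-ES on ellipsoidal fitness models disturbed by noise," in *Proc. GECCO*, 2003, pp. 525–536.

[10] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen, "Information-geometric optimization algorithms: A unifying picture via invariance principles," *J. Mach. Learn. Res.*, vol. 18, no. 18, pp. 1–65, 2017.

[11] Y. Akimoto, A. Auger, and N. Hansen, "Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions," *Theor. Comput. Sci.*, vol. 832, pp. 42–67, 2020.

[12] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, vol. 27, no. 2, pp. 324–335, 1956.

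[13] L. Van Hove, "The occurrence of singularities in the elastic frequency distribution of a crystal," *Phys. Rev.*, vol. 89, pp. 1189–1193, 1953.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. New York, NY, USA: Springer, 1981.

[15] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2009.

[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. New York, NY, USA: Wiley, 1986.

[17] D. Williams, *Probability With Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.
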